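# THE COMPLEXITY OF ADDITIVE APPROXIMATION FOR THE KANBAN SYSTEM WITH NESTED CONTAINERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the Kanban model of Bitran and Chang in the mode where each container supplies an integral number of containers of the next stage. Their linear programming method comes within $2C$ of the optimum, where $C$ is the value of one container of every upstream item. We show that, unless P = NP, no polynomial-time method attains a constant smaller than 2. If every container ratio equals $R\ge3$, the threshold is exactly $2-2/R$. If the ratios are arbitrary integers not exceeding $R\ge3$, it lies between $2-2/R$ and $2-2/(R+1)$. The lower bounds use assembly trees with time-varying capacities.

## 1. INTRODUCTION

In a Kanban system a stage may fill a container only when it holds a free card. Once the cards have been distributed the plant runs by itself, so the planning problem is to decide how many cards each stage receives. Too few cards starve final assembly, and too many allow inventory to build up.

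Two kinds of indivisibility complicate this decision. Cards come in whole numbers, and material moves in whole containers whose sizes differ between stages. A linear program ignores both, and repairing its solution may cost one card per stage for each of them. It is natural to ask whether a better method could avoid one of these charges.

### 1.1 Summary of Earlier Work

Following the analysis of serial pull systems by Kimura and Terada [8], Bitran and Chang [3] formulated the choice of cards in a capacitated assembly tree as an integer program. Their approximation results concern the *one-container-for-multiple-containers mode*, in which one container of item $n$ supplies an integral number $r_n$ of containers of its successor. We call $r_n$ a container ratio.

Their method solves the linear relaxation, rounds each card count upward, and adds one. Let $C$ be the total value of one container of every upstream item. In [3, Theorems 4.3 and 4.4, Appendix 5] they show that

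$$\text{absolute error}<2C,\qquad \text{relative error}<2/\bar Q, \tag{1.1}$$

where $\bar Q$ is a value-weighted average of the number of containers required per period.

Later models, such as that of Bard and Golany [2], cover more general plants; Akturk and Erhun [1] survey this literature. For the related problem of choosing markings and buffer capacities in weighted event graphs, Marchetti and Munier-Kordon give a multiplicative 2-approximation at maximum throughput [9] and NP-completeness results [11]. These concern cyclic operation and do not determine the error attainable in the model of [3]. We know of no earlier improvement of (1.1) and of no lower bound for it.

### 1.2 Purposes of the Paper

Our first purpose is to show that, unless P = NP, the constant 2 in both parts of (1.1) is the best that any polynomial-time method can attain. For the relative error this remains true at arbitrarily high production volumes.

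Our second purpose is to find how much can be gained when the container ratios are bounded. The table gives the results as multiples of $C$. The last column assumes P ≠ NP and holds for every fixed $R\ge3$ and $\varepsilon>0$.

| Container ratios | Attainable in polynomial time | Not attainable |
|---|---|---|
| all equal to $R\ge 3$ | $2-2/R$ | $2-2/R-\varepsilon$ |
| all at most $R$ | $2-2/(R+1)$ | $2-2/R-\varepsilon$ |
| unrestricted integers | $2$, by [3] | $2-\varepsilon$ |

The lower bounds in the table hold even when the final schedule is level and every capacity is zero or one. They rest on a theorem of Guruswami and Lee [6] about hypergraph coloring, which Guruswami, Ren, and Tang [7] have recently applied to a different scheduling problem.

Section 2 describes the model, Section 3 gives the algorithms, and Section 4 gives the lower bounds. Proofs are collected in the appendices.

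## 2. MODEL DESCRIPTION

The stages $0,1,\dots,N$ form a tree whose root, stage 0, is final assembly. Each stage $n\ge1$ delivers to one successor $s(n)$ and is called a predecessor of it. Stage $m$ is *upstream* of stage $p\ne m$ if the path from $m$ to the root contains $p$. The *depth* of a stage is the number of links on its path to the root. The periods are $t=1,\dots,T$.

We write $\lceil x\rceil_g=g\lceil x/g\rceil$ for the least multiple of $g$ that is not below $x$.

**Parameters**

- $\alpha_n$ = number of units of item $n$ in a full container.
- $r_n$ = number of containers of item $s(n)$ supplied by one container of item $n$. It is a positive integer dividing $\alpha_n$.
- $\beta^n_t$ = capacity of stage $n$ in period $t$, a nonnegative integral number of containers.
- $X^0_t$ = number of containers that final assembly must make in period $t$.
- $V_n,\ W_n$ = initial numbers of full containers and of loose units at stage $n$, with $0\le W_n<\alpha_n$.
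- $C_n>0$ = value of a full container of item $n$. We put $C=\sum_{n=1}^N C_n$.

The input lists capacities and requirements period by period.

We measure all material by the number of final containers it will yield. Put $a_0=1$ and

$$a_n=r_na_{s(n)},\qquad w_n=a_{s(n)}\lfloor r_nW_n/\alpha_n\rfloor,\qquad v_n=a_nV_n+w_n .$$

These are the container size, the usable loose stock, and the total usable initial stock of stage $n$. Note that $0\le w_n<a_n$.

**Variables**

- $U_n$ = number of free cards given to stage $n$ at the start, a nonnegative integer.
- $y^n_t$ = cumulative production of stage $n$ through period $t$. It is a multiple of $a_n$, and $y^n_0=0$.

For the final stage, $y^0_t=\sum_{\tau\le t}X^0_\tau$ is given. The model, which we call (K), is to minimize

$$Z(U)=\sum_{n=1}^N C_n\,[\,U_n+V_n+1-1/\alpha_n\,]$$

subject to the following constraints for $n=1,\dots,N$ and $t=1,\dots,T$:

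$$y^{s(n)}_t\le y^n_t+v_n, \tag{2.1}$$

$$y^n_t\le y^n_{t-1}+a_n\beta^n_t, \tag{2.2}$$

$$y^n_t\le \big\lceil y^{s(n)}_{t-1}-w_n\big\rceil_{a_n}+a_nU_n, \tag{2.3}$$

$$y^n_t\ge y^n_{t-1}. \tag{2.4}$$

Constraints (2.1), (2.2), and (2.3) express the availability of material, capacity, and cards. The ceiling in (2.3) appears because a card is released as soon as its container is opened.

Model (K) is model (M0) of [3] in cumulative variables. Indeed, Theorem 4.2 of [3] permits rounding the loose stock down as we have done. Multiplying constraint (3.1) of [3] by $a_n$ then gives (2.1). Constraint (3.2) of [3] becomes
$$y^n_t-a_nU_n<y^{s(n)}_{t-1}-w_n+a_n,$$
which is (2.3) because its left side is a multiple of $a_n$.

We call $U$ *feasible* if some $y$ satisfies (2.1)–(2.4) with it. By Theorem 3.1 of [3], these are exactly the allocations under which the self-operating system meets the final schedule. The optimal value is denoted by $Z_0$.

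Finally, the production quotas of [3] are $Q^0=y^0_T$ and
$$Q^n=\max\{0,\lceil Q^{s(n)}/r_n-V_n-W_n/\alpha_n\rceil\}.$$
The volume appearing in (1.1) is $\bar Q=\sum_{n\ge1} C_nQ^n/(CT)$.

## 3. MODEL SOLUTION

### 3.1 A Stronger Relaxation

The ordinary relaxation allows the ceiling in (2.3) to add almost a full container in every period. Divisibility often rules this out, and we add inequalities to say so. They are integer rounding inequalities in the tradition of [4]. Rounding to a greatest common divisor is also familiar for weighted event graphs [10].

Form an acyclic network with nodes $(n,t)$, for $1\le n\le N$ and $0\le t\le T$. For $t\ge1$ it has

- an arc from $(n,t-1)$ to $(n,t)$ of length $a_n\beta^n_t$, and
- if $s(n)\ne0$, an arc from $(n,t)$ to $(s(n),t)$ of length $v_n$.

By (2.1) and (2.2), $y$ increases along an arc by at most its length.

Suppose that $s(n)\neq0$, that $t\ge1$, and that $(s(n),t-1)$ can be reached from $(m,t')$, possibly by the empty path. Let $c$ be the length of a shortest such path, minus $w_n$. Let $g=\gcd(a_m,a_n)$ if $t'\ge1$, and $g=a_n$ if $t'=0$. Consider the inequality

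$$y^n_t\le y^m_{t'}+\lceil c\rceil_g+a_n-g+a_nu_n. \tag{3.1}$$

Model (LP) minimizes $Z(u)$ over real $u\ge0$ and real $y$ with $y^n_0=0$. Its constraints are (2.1), (2.2), all the inequalities (3.1), and, for the stages with $s(n)=0$, constraint (2.3) with $u_n$ in place of $U_n$. The last constraints are linear because $y^0$ is given. There are $O(N^2T^2)$ constraints, so (LP) can be solved in polynomial time.

**Lemma 3.1** If $(U,y)$ is feasible in (K), then it is feasible in (LP) with $u=U$.

The next lemma says how much must be added to a fractional solution. The number $\theta_n$ is a surplus of production that stage $n$ maintains and that other stages may draw upon.

**Lemma 3.2** Let $(u,y)$ be feasible in (LP), and let $U$ be an integer vector. Suppose that there are numbers $\theta_1,\dots,\theta_N$ with

$$0\le\theta_n\le a_n(U_n-u_n) \tag{3.2}$$

for every $n$, and

$$\theta_n\le\theta_m+a_n(U_n-u_n-1)+\gcd(a_m,a_n) \tag{3.3}$$

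whenever $s(n)\ne0$ and $m$ is equal to or upstream of $s(n)$. Then $U$ is feasible.

(Both lemmas are proved in Appendix 1.)

### 3.2 Rounding

**Theorem 3.1** There is a polynomial-time algorithm which, for every feasible instance whose container ratios are at most an integer $R$, finds a feasible $U$ with
$$Z(U)-Z_0\le\Big(2-\frac2{R+1}\Big)C .$$

**Theorem 3.2** There is a polynomial-time algorithm with the following property. For every feasible instance in which all ratios are at least 3 and stages with a common successor have equal ratios, it finds a feasible $U$ with
$$Z(U)-Z_0\le\sum_{n=1}^N C_n\Big(2-\frac2{r_n}\Big).$$
In particular, the error is at most $(2-2/R)C$ when every ratio equals $R\ge3$.

(The algorithms and proofs are in Appendices 2 and 3.)

## 4. LOWER BOUNDS

We now show that the constant $2-2/R$ cannot be reduced. A hypergraph is *$h$-uniform* if every edge has $h$ vertices. A set of vertices is *independent* if it contains no edge. We use the following published result.

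**Theorem (Guruswami and Lee [6, Theorem 1.1])** Fix integers $q,k\ge2$ and a number $\delta>0$. Given a $qk$-uniform hypergraph on $\nu$ vertices, it is NP-hard to distinguish between these cases:

- (YES) The vertices can be colored with $k$ colors so that every edge has at least $q-1$ vertices of each color.
- (NO) Every independent set has fewer than $\delta\nu$ vertices.

### 4.1 A Plant That Tests a Hypergraph

Fix integers $R\ge3$ and $L\ge2$. Let $H$ be an $h$-uniform hypergraph with $\nu$ vertices and at least one edge. Put
$$b=(2R-1)h+1,\qquad B=R^{L+1}b .$$

**Stages.** Besides stage 0, there is one stage for each word of length $0,1,\dots,L$ over the vertices of $H$. The length of the word is the *level* of the stage. The empty word is stage 1, called the *hub*, and it delivers to stage 0. For a word $p$ and a vertex $x$, stage $px$ delivers to stage $p$.

Let $\alpha_0=1$. A stage $n$ of level $j$ has
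$$r_n=R,\qquad \alpha_n=a_n=R^{j+1},\qquad C_n=\nu^{-j}.$$
Each level has total value one, so $C=L+1$. The hub starts with $V_1=2B/R$ containers, so $v_1=2B$. There is no other initial stock. The final schedule is $X^0_t=1$ for all $t$.

**Capacities.** A stage $n\ge1$ is either *open*, with capacity one, or *closed*, with capacity zero. All are closed during the first $B$ periods. The rest of the horizon consists of one *window* for each pair $(p,f)$, where $p$ is a stage of level less than $L$ and $f$ is an edge of $H$.

Let $a$ be the common container size of the predecessors of $p$. The window consists of $B$ identical *cycles* of $ab$ periods. A cycle begins with one *step* for each $x\in f$. A step has two phases, each of $\ell=(2R+1)a/R$ periods:

1. In the *filling phase*, only the hub is closed.
2. In the *draining phase*, only stage $px$ is closed.

The steps fit into the cycle because $2(2R+1)\le R(2R-1)$ for $R\ge3$. All stages $n\ge1$ are closed in the remaining periods of the cycle. For fixed $R$, $L$, and $h$, the instance can be constructed in time polynomial in the size of $H$.

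**Echelon counts.** Given $U$, define
$$z(1)=0,\qquad z(n)=U_n+\lceil z(s(n))/R\rceil\quad(n\ge2). \tag{4.1}$$
Informally, $z(n)$ is the number of containers by which stage $n$ can run ahead of a closed hub. A step therefore lets the hub advance by $a\,z(px)$, while a cycle consumes $ab$. The calendar thus tests the inequalities

$$\sum_{x\in f}z(px)\ge b\qquad\text{for all pairs }(p,f). \tag{4.2}$$

**Lemma 4.1**

(a) Suppose that $U_1=0$, that $U_n\ge1$ and $z(n)\le2R+1$ for all $n\ge2$, and that (4.2) holds. Then $U$ is feasible.

(b) If $U$ is feasible and $U_1<B$, then (4.2) holds.

(The proof is in Appendix 4.)

Let $\varphi(z)=z-\lceil z/R\rceil$, and let $\operatorname{avg}_j$ denote the average over the stages of level $j$. Summing (4.1) level by level gives the variable part of the objective:

$$F(U):=\sum_{n\ge1} C_nU_n=U_1+\sum_{j=1}^{L-1}\operatorname{avg}_j\varphi(z)+\operatorname{avg}_L z. \tag{4.3}$$

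The function $\varphi$ is nonnegative and nondecreasing on the nonnegative integers, and
$$\varphi(R+1)=R-1,\qquad \varphi(2R)=\varphi(2R+1)=2R-2 .$$

**Example 1** Let $R=3$. The counts $z=4,5,6,7$ have net costs $\varphi=2,3,4,4$, and (4.2) asks for an average count above 5 on every edge.

If $H$ has no large independent set, nearly every stage needs $z\ge6$, at a net cost of at least 4. If $H$ has a balanced coloring, we can mix the counts 4 and 7 in proportions close to two to one, at an average net cost close to $8/3$. The difference is $4/3=2-2/R$.

Both indivisibilities are at work here. The first plant must round a required average just above 5 up to 6. The second uses only counts that open one more upstream container and so release one more upstream card. □

### 4.2 The Absolute Error

**Theorem 4.1** Fix an integer $R\ge3$ and $\varepsilon>0$. Unless P = NP, no polynomial-time algorithm finds, for every feasible instance with all ratios equal to $R$, a feasible $U$ with
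$$Z(U)-Z_0\le\Big(2-\frac2R-\varepsilon\Big)C .$$
This holds even if $X^0_t=1$ for all $t$, every capacity is 0 or 1, and the depth of the tree is bounded by a constant depending only on $\varepsilon$.

(The proof is in Appendix 5.)

Theorems 3.1, 3.2, and 4.1 give the first two rows of the table in Section 1.2. The third row follows by taking $R$ large. In the instances constructed, a container is worth at least the material that enters it, so the $C_n$ can be read as accumulated values, as in [3].

### 4.3 The Relative Error

By (1.1), the relative error of the method in [3] vanishes as the volume grows. The next theorem shows that neither the rate nor its constant can be improved.

**Theorem 4.2** Fix $\varepsilon>0$ and a number $Q^*>0$. Unless P = NP, no polynomial-time algorithm finds, for every feasible instance of (K) with $\bar Q\ge Q^*$, a feasible $U$ with
$$\frac{Z(U)-Z_0}{Z_0}\le\frac{2-\varepsilon}{\bar Q}.$$

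(The proof is in Appendix 6.)

## 5. CONCLUSION

Unless P = NP, the rounding rule of Bitran and Chang has the best worst-case constant available in polynomial time for the one-container-for-multiple-containers mode. With a common container ratio $R\ge3$, the constant can be lowered by exactly $2/R$.

Some cases remain open. For mixed ratios bounded by $R\ge3$, our two bounds differ by $2/(R(R+1))$. Our lower bounds also do not cover ratios below 3, serial lines, or capacities that are constant over time.

## APPENDIX 1: Proofs of Lemmas 3.1 and 3.2

**[Proof of Lemma 3.1]** Only (3.1) needs checking. Adding the arc inequalities along a shortest path gives
$$y^{s(n)}_{t-1}-w_n\le y^m_{t'}+c\le y^m_{t'}+\lceil c\rceil_g .$$
The right side is a multiple of $g$, and $g$ divides $a_n$. Rounding it up to a multiple of $a_n$ therefore adds at most $a_n-g$. Now (2.3) gives (3.1). □

**[Proof of Lemma 3.2]** By (3.2), $U\ge u\ge0$. We construct the earliest schedule $\hat y$. Put $\hat y^0=y^0$ and $\hat y^n_0=0$. For $t=1,\dots,T$, working from the leaves toward the root, let

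$$\hat y^n_t=\min\Big\{\big\lceil \hat y^{s(n)}_{t-1}-w_n\big\rceil_{a_n}+a_nU_n,\ \ \hat y^n_{t-1}+a_n\beta^n_t,\ \ \min_{k:\,s(k)=n}(\hat y^k_t+v_k)\Big\},$$

where the last term is omitted at a leaf.

Every term is a multiple of $a_n$. Since $\lceil-w_n\rceil_{a_n}=0$, we have $\hat y^n_1\ge0$. Induction in the order of the definition shows that every term defining $\hat y^n_{t+1}$ is at least $\hat y^n_t$. Hence $\hat y$ satisfies all the constraints of (K), except possibly (2.1) for stages with $s(n)=0$. The LP solution $y$ satisfies those constraints, so it suffices to prove that $\Delta=\hat y-y$ is nonnegative.

Call $(n,t)$ an *anchor* if $t=0$ or if the first term attains the minimum. Any other node has an incoming arc along which $\hat y$ increases by exactly the arc length. Following such arcs backward, we see that every node is reached from an anchor by a path along which $\hat y$ increases by exactly the path length. This is a shortest path, because $\hat y$ satisfies all the arc inequalities. Since $y$ also satisfies them, $\Delta$ does not decrease along the path.

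We have $\Delta^n_0=0$. It is therefore enough to show that $\Delta^n_t\ge\theta_n$ at every anchor with $t\ge1$. We use induction on $t$.

If $s(n)=0$, the constraint of (LP) taken from (2.3) gives $\Delta^n_t\ge a_n(U_n-u_n)\ge\theta_n$.

Otherwise, trace $(s(n),t-1)$ back to an anchor $(m,t')$. Then $t'<t$, and $m$ is equal to or upstream of $s(n)$. Take $c$ and $g$ as in (3.1). Since $g$ divides both $a_n$ and $\hat y^m_{t'}$,
$$\hat y^n_t=\lceil\hat y^m_{t'}+c\rceil_{a_n}+a_nU_n\ge\hat y^m_{t'}+\lceil c\rceil_g+a_nU_n .$$
Subtracting (3.1) yields
$$\Delta^n_t\ge\Delta^m_{t'}+a_n(U_n-u_n-1)+g .$$
If $t'=0$, the right side equals $a_n(U_n-u_n)$, and (3.2) applies. If $t'\ge1$, then $\Delta^m_{t'}\ge\theta_m$ by induction, and (3.3) applies. □

## APPENDIX 2: Proof of Theorem 3.1

**[Proof]** Let $(u,y)$ be optimal in (LP). By Lemma 3.1, $Z(u)\le Z_0$. Define $U^*_n$ and $\tau_n\in(0,1]$ by
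$$U^*_n=\lceil u_n+1-1/r_n\rceil=u_n+2-1/r_n-\tau_n .$$

*Candidates.* Given $\eta\in[0,1]$, an integer $\rho\ge2$, and a parity $\pi$, let $A$ be the set of stages $n$ whose depth has parity $\pi$ and which satisfy $r_n=\rho$ and $\tau_nr_n\le\eta$. Put

$$U_n=\begin{cases}U^*_n-1&\text{if }n\in A,\\ U^*_n+1&\text{if }n\notin A\text{ and }\tau_n>1-\eta,\\ U^*_n&\text{otherwise.}\end{cases}$$

The choice $\eta=0$ gives $U^*$ itself.

*Every candidate is feasible.* We apply Lemma 3.2 with $\theta_n=0$ for $n\in A$ and $\theta_n=\eta a_n$ for $n\notin A$. Write $p=s(n)$. For every $m$ occurring in (3.3), $a_p$ divides both $a_m$ and $a_n$.

If $n\notin A$, then $U_n-u_n\ge1-1/r_n+\eta$. This gives (3.2). It also gives $a_n(U_n-u_n-1)+a_p\ge\theta_n$, which implies (3.3).

If $n\in A$, then $U_n-u_n\ge1-(1+\eta)/r_n\ge0$, which gives (3.2). For (3.3) it suffices to show that
$$\theta_m+\gcd(a_m,a_n)\ge(1+\eta)a_p .$$
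When $m\notin A$, this follows from $\theta_m\ge\eta a_p$. When $m\in A$, the parity condition excludes $m=p$. Then $a_p$ divides $a_{s(m)}$, so $\rho a_p$ divides both $a_m$ and $a_n$. Their greatest common divisor is thus at least $2a_p$.

*Some candidate is cheap.* Let $\Lambda=2/(R+1)$. There are $2\lfloor R/2\rfloor\le R$ pairs $(\rho,\pi)$ with $(R+1)/2<\rho\le R$. Draw each pair with probability $1/R$, and no pair with the remaining probability. Independently, draw $\eta$ uniformly from $[0,1]$. If a pair is drawn and $\eta\le1-\Lambda$, use the corresponding candidate. Otherwise use $U^*$.

We claim that $\mathbb E[U_n-u_n]\le2-\Lambda$ for every $n$.

If $\tau_n\ge\Lambda$, stage $n$ receives the extra card with probability at most $\tau_n-\Lambda$, and the claim follows.

If $\tau_n<\Lambda$, the stage never receives the extra card. When $r_n\le(R+1)/2$, the claim follows from $1/r_n\ge\Lambda$. When $r_n>(R+1)/2$,
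$$\Pr(n\in A)\ge\frac{1-\Lambda-\tau_nr_n}{R}\ge\frac{1-\Lambda}R-\tau_n ,$$
and so
$$\mathbb E[U_n-u_n]\le2-\frac1R-\frac{1-\Lambda}R=2-\Lambda .$$

Thus some candidate has $Z(U)\le Z(u)+(2-\Lambda)C$.

A candidate depends on $\eta$ only through its position relative to the $2N$ numbers $\tau_nr_n$ and $1-\tau_n$. All values of $\rho$ that match no stage give the same candidates. There are therefore $O(N^2)$ candidates, and the algorithm lists them and returns the cheapest. □

## APPENDIX 3: Proof of Theorem 3.2

**[Proof]** Let $(u,y)$ be optimal in (LP). Following the echelon accounting of Clark and Scarf [5], let
$$\kappa_n=C_n-\sum_{k:\,s(k)=n}C_k/r_k$$
be the value added to a container at stage $n$. We allow it to have either sign.

Put $\psi_0=1$. Working from the root toward the leaves, choose $\psi_n$ so that
$$U_n=u_n+1+\psi_n-\frac{1+\psi_{s(n)}}{r_n}$$
is an integer. Take $\psi_n\in[0,1)$ if $\kappa_n\ge0$, and $\psi_n\in[1,2)$ if $\kappa_n<0$.

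We apply Lemma 3.2 with $\theta_n=a_n\psi_n$. Condition (3.2) holds because $1+\psi_{s(n)}<3\le r_n$. For $m=s(n)$, condition (3.3) holds with equality. If $m$ is upstream of $s(n)$, then $a_n$ divides $a_m$, since all predecessors of $s(n)$ have container size $a_n$. In that case (3.3) follows from (3.2). Hence $U$ is feasible.

Finally,
$$U_n-u_n=2-\frac2{r_n}+(\psi_n-1)-\frac{\psi_{s(n)}-1}{r_n}.$$
Multiplying by $C_n$ and summing gives
$$Z(U)-Z(u)=\sum_{n\ge1}C_n\Big(2-\frac2{r_n}\Big)+\sum_{n\ge1}\kappa_n(\psi_n-1).$$
Every term of the last sum is nonpositive, and $Z(u)\le Z_0$. □

## APPENDIX 4: Proof of Lemma 4.1

**[Proof]** For a step belonging to stage $n=px$ of level $j$, let $n_0,n_1,\dots,n_j$ be the path from the hub $n_0=1$ to $n_j=n$. Recall that $a=a_n=R^{j+1}$. If $Y$ is a multiple of $a$, then (4.1) gives

$$\big\lceil Y+a_{n_{i-1}}z(n_{i-1})\big\rceil_{a_{n_i}}+a_{n_i}U_{n_i}=Y+a_{n_i}z(n_i),\qquad i=1,\dots,j. \tag{A.1}$$

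*Part (a).* We construct a schedule in which every period is either idle or used for one *pull*. In a pull at stage $m\ge1$, one container is made by $m$ and by every stage upstream of $m$ whose cumulative production equals that of $m$.

A pull preserves the inequalities $y^k\ge y^{s(k)}$ for $k\ge2$, which are (2.1) for these stages. Indeed, if $s(k)$ produces and $k$ does not, then $y^k>y^{s(k)}$ beforehand, and both are multiples of $a_{s(k)}$. If both produce, $k$ adds the larger amount.

A stage $k\ne m$ that produces had $y^k=y^{s(k)}$ beforehand, so it satisfies (2.3) because $U_k\ge1$. A stage that does not produce continues to satisfy (2.3), whose right side never decreases.

It remains to arrange the pulls so that the capacities are respected, the pulling stage satisfies (2.3), and the hub satisfies (2.1).

We maintain the following property: if a cycle starts after period $t_0$, then $y^1_{t_0}=t_0-B$. This number is a multiple of $a$, since all earlier windows have lengths divisible by $R^{L+1}$. The hub's *target* for the cycle is $t_0-B+ab$. Once the target is reached, no more pulls are made in that cycle.

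Consider a step that begins with the hub below its target, at a multiple $Y$ of $a$.

In the filling phase, for $i=1,\dots,j$ in turn, pull at $n_i$ as long as $y^{n_i}<Y+a_{n_i}z(n_i)$. By (A.1), each of these pulls satisfies (2.3) at $n_i$. Since $y^{n_i}\ge Y$ initially, there are at most $j(2R+1)\le\ell$ pulls. None involves the hub.

In the draining phase, pull at the hub until it reaches $Y+az(n)$ or its target, whichever comes first. This takes at most $az(n)/R\le\ell$ periods. Before each pull we have $y^1<Y+az(n)\le y^n$, so the closed stage $n$ is never asked to produce.

If the target has not been reached, the hub is again at a multiple of $a$. By (4.2), the target is reached within the $h$ steps, so the property holds for the next cycle.

In every period $t$ of the cycle, $ab\le B$ gives
$$t-2B\le t_0-B\le y^1_t\le t_0\le t-1 .$$
Since $y^0_t=t$, the hub satisfies (2.1) and, with $U_1=0$, also (2.3). Both constraints clearly hold in the first $B$ periods. Hence $U$ is feasible.

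*Part (b).* Let $(U,y)$ be feasible. Consider a step that starts after period $t'$, and put $Y=\lceil y^1_{t'}\rceil_a$.

The hub is closed in the filling phase, so $y^1_{t'+\ell-j}\le Y$. Apply (2.3) to $n_i$ in period $t'+\ell-j+i$, for $i=1,\dots,j$. By (A.1), we obtain $y^n_{t'+\ell}\le Y+az(n)$.

Stage $n$ is closed in the draining phase. Thus (2.2) and (2.1) give
$$y^1_{t'+2\ell}\le y^n_{t'+2\ell}\le Y+az(n).$$
The step therefore increases $\lceil y^1\rceil_a$ by at most $az(n)$. Outside the steps the hub is closed.

Suppose that (4.2) fails for $(p,f)$, and let the corresponding window start after period $t_0$. Each of its $B$ cycles increases $\lceil y^1\rceil_a$ by at most $a(b-1)$. At the start, (2.3) gives $y^1_{t_0}\le t_0+RU_1$. At the end, (2.1) requires $y^1\ge t_0+Bab-2B$. Hence
$$t_0+Bab-2B\le t_0+RU_1+a+Ba(b-1).$$
Using $a\ge R^2$, $B\ge R^2$, and $R\ge3$, we find
$$RU_1\ge(B-1)R^2-2B\ge RB .$$
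This contradicts $U_1<B$.

For later use, note that part (b) relies only on (2.1)–(2.3) in periods $t\ge2$. □

## APPENDIX 5: Proof of Theorem 4.1

**[Proof]** Choose $L\ge2$ with $6/(L+1)<\varepsilon$. Apply the theorem of Guruswami and Lee with
$$q=k=RL,\qquad \delta=\frac1{2RL},$$
and build the plant of Section 4.1 with $h=k^2$. The plant is always feasible, since Lemma 4.1(a) applies with $z(n)=2R+1$ for all $n\ge2$. Put
$$G=(L-1)(2R-2)+2R,$$
and note that $G\le2RL\le B$.

*The NO case.* Let $U$ be feasible. If $U_1\ge B$, then $F(U)\ge G$. Otherwise (4.2) holds by Lemma 4.1(b). For every $p$ of level less than $L$, the set $\{x: z(px)\le2R-1\}$ is then independent.

At each level $j\ge1$, a fraction at least $1-\delta$ of the stages therefore has $z\ge2R$, and the others have $z\ge0$. By (4.3) and the monotonicity of $\varphi$, we have in either case

$$F(U)\ge(1-\delta)G\ge G-1. \tag{A.2}$$

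*The YES case.* Let $S$ be the union of the $2L-1$ largest color classes, and let $\sigma=|S|/\nu$. Then $\sigma\ge(2-1/L)/R$. Every edge $f$ has at least $k-1$ vertices of each remaining color, so
$$|f\cap S|\le k^2-(k-2L+1)(k-1)=2Lk-(2L-1)<2h/R .$$

Put $U_1=0$. For every $p$ of level less than $L$, put
$$z(px)=\begin{cases}R+1&\text{if }x\in S,\\ 2R+1&\text{if }x\notin S,\end{cases}$$
and recover the other $U_n$ from (4.1). Then $U_n\ge R+1-3\ge1$ for $n\ge2$. Moreover,
$$\sum_{x\in f}z(px)=(2R+1)h-R|f\cap S|>(2R-1)h .$$
The sum is an integer, so (4.2) holds, and $U$ is feasible by Lemma 4.1(a). By (4.3),
$$F(U)=(L-1)\big[2R-2-\sigma(R-1)\big]+2R+1-\sigma R .$$
Since $\sigma R\ge1$ and $\sigma(R-1)\ge2-2/R-1/L$,

$$F(U)\le G-(L-1)(2-2/R)+1. \tag{A.3}$$

*The gap.* The bounds in (A.2) and (A.3) differ by

$$(L-1)\Big(2-\frac2R\Big)-2\ \ge\ \Big(2-\frac2R-\frac6{L+1}\Big)C. \tag{A.4}$$

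This exceeds $(2-2/R-\varepsilon)C$, and $Z-F$ does not depend on $U$. An algorithm with the stated error would therefore return $F(U)<G-1$ in the YES case and $F(U)\ge G-1$ in the NO case. It would distinguish the two cases in polynomial time. □

## APPENDIX 6: Proof of Theorem 4.2

**[Proof]** We may assume $\varepsilon<1$. Choose $R\ge3$ and $L\ge2$ with $2/R+6/(L+1)<\varepsilon/2$, and take the plant of Appendix 5. Its horizon satisfies $T\ge2B\ge9R>36/\varepsilon$.

We superimpose a steady flow. Let $\lambda$ be a positive multiple of $R^{L+1}$, and make three changes:

- Add $\lambda$ to every $X^0_t$.
- Add $\lambda/a_n$ to every $\beta^n_t$ with $t\ge2$.
- Add $\lambda/R$ to $V_1$.

In the new instance substitute
$$y^n_t=\tilde y^n_t+\lambda(t-1)\quad(n,t\ge1),\qquad U_1=\tilde U_1,\qquad U_n=\tilde U_n+\lambda/a_n\quad(n\ge2).$$
Every $a_n$ divides $\lambda$. Hence, for $t\ge2$, constraints (2.1)–(2.3) for $(U,y)$ are exactly those of the old instance for $(\tilde U,\tilde y)$. In period 1 no stage $n\ge1$ produces in either instance.

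Each feasible solution of the old instance thus gives one of the new instance. In the YES case there is one for which $\tilde U$ satisfies (A.3).

Conversely, let $(U,y)$ be feasible in the new instance. For $n\ge2$, constraints (2.1) and (2.3) give $y^n_t\le y^n_{t-1}+a_nU_n$. Since $y^n_1=0$,
$$(T-1)a_nU_n\ge y^n_T\ge y^1_T\ge(1+\lambda)T-2B-\lambda\ge\lambda(T-1).$$
Thus $\tilde U\ge0$. By the closing remark of Appendix 4, the conclusion of Lemma 4.1(b) applies to $\tilde U$. In the NO case, $\tilde U$ therefore satisfies (A.2).

The difference $Z(U)-F(\tilde U)$ does not depend on $U$. By (A.4), it follows that an absolute error of at most $(2-\varepsilon/2)C$ in the YES case suffices to distinguish the two cases.

Let $D=\sum_{n\ge1}C_n/a_n\ge1/R$. In the YES case,
$$Z_0\le\lambda D+G+2B/R+C .$$
The definition of the quotas gives $a_nQ^n\ge(1+\lambda)T-2B-\lambda\ge\lambda(T-1)$ for $n\ge1$. So, in both cases,
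$$C\bar Q\ge\lambda D\,(1-1/T)\ge\lambda D\,(1-\varepsilon/36).$$

The numbers $G$, $B$, and $C$ depend only on $R$ and $L$. We can therefore fix $\lambda$, independently of $H$, so large that $\bar Q\ge Q^*$ in both cases and $Z_0\le(1+\varepsilon/4)C\bar Q$ in the YES case.

In the YES case, a relative error of at most $(2-\varepsilon)/\bar Q$ then implies an absolute error of at most
$$(2-\varepsilon)(1+\varepsilon/4)\,C\le(2-\varepsilon/2)\,C .$$
An algorithm with this guarantee would distinguish the two cases in polynomial time. □
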